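\documentclass[11pt, a4paper]{amsart}
\usepackage{amssymb, amsmath, amsthm, enumerate, hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\numberwithin{equation}{section}

\begin{document}

\title[The sharp logarithmic correction for robot rendezvous]{The sharp logarithmic correction for robot rendezvous on cooperative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study countably many robots which attract one another through an arbitrary network of constant non-negative gains with bounded row sums. Suppose that the system operator satisfies $\|R(is,A)\|=O(|s|^{-\alpha})$ as $s\to0$ in the supremum norm, where $1<\alpha\le2$. We show that every bounded initial constellation whose Ces\`aro means converge like $n^{-1}$ leads to convergence at the rate $O(t^{-1/\alpha}(\log t)^{1/\alpha-1/2})$. This improves the general Tauberian estimate by the factor $(\log t)^{1/2}$ and is optimal, even among spatially invariant one-sided chains if interactions of unbounded range are allowed. The result follows from an inequality, with an absolute constant and for general resolvent growth, for positive contraction semigroups with bounded generators on $L^1$ and $C(K)$. We also show that without positivity the full logarithmic factor is needed for $1<\alpha\le2$, which settles the range left open in the quantified Katznelson--Tzafriri theorem.
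\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a swarm of robots, labelled by a countable set $V$, and let $x_k(t)$ be the position in the complex plane of robot $k$ at time $t\ge0$. Each robot steers towards a weighted average of the others, so that
\begin{equation}\label{eq:sys}
\dot x_k(t)=\sum_{j\ne k}a_{kj}\big(x_j(t)-x_k(t)\big),\quad k\in V,\ t\ge0.
\end{equation}
We speak of a \emph{cooperative network} if the gains $a_{kj}$ are non-negative and the sums $\sum_ja_{kj}$ are bounded. After a change of time scale these sums are at most $1$. Then \eqref{eq:sys} reads $\dot x=Ax$ on $\ell^\infty(V)$, where $P=I+A$ is a stochastic matrix, and its solutions are the orbits of the semigroup $T(t)=\exp(tA)$. We ask how quickly the robots settle down, uniformly in $k\in V$.

The \emph{robot rendezvous problem} of Feintuch and Francis \cite{FeiFra12} is the case in which $V=\ZZ$ and each robot follows its predecessor. Paunonen and Seifert \cite{PauSei17a} showed that in this case the solution converges like $t^{-1/2}$ whenever the Ces\`aro means of the sequence $(P^nx_0)$ converge like $n^{-1}$, and that the corresponding rate is $t^{-1}$ when each robot follows both of its neighbours. Both statements come from estimates for $\|AT(t)\|$. They correspond to the values $\alpha=2$ and $\alpha=1$ in the frequency-domain condition
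\begin{equation}\label{eq:poly}
\|R(is,A)\|=O\big(|s|^{-\alpha}\big),\quad s\to0,
\end{equation}
where $R(\lambda,A)=(\lambda-A)^{-1}$. These are the two extremes. Indeed, every cooperative network has $\sigma(A)\cap i\RR=\{0\}$ and satisfies \eqref{eq:poly} with $\alpha=2$, because $P$ is a contraction fixing the constants, and none satisfies it with $\alpha<1$.

Between the extremes one has had to rely on general Tauberian theory. If $A$ is a bounded operator which generates a bounded semigroup on a Banach space and $\sigma(A)\cap i\RR=\{0\}$, then \eqref{eq:poly} implies that
\begin{equation}\label{eq:general}
\|AT(t)\|=O\bigg(\frac{(\log t)^{1/\alpha}}{t^{1/\alpha}}\bigg),\quad t\to\infty;
\end{equation}
see \cite{ChiSei16,Mar11}. On Hilbert spaces the logarithm can be omitted, by the version for singularities at zero \cite{BCT16} of the Borichev--Tomilov theorem \cite{BorTom10}. Whether it is needed in the supremum norm is a recurring question in the theory of infinite coupled systems. It was conjectured in \cite{PauSei17b} to be superfluous for a class of nearest-neighbour systems. In \cite{PauSei17a,PauSei20} it was removed under positivity assumptions by means of a theorem of Dungey \cite{Dun08}, but that method is tied to the rate $t^{-1/2}$. Even for general Banach spaces the picture has been incomplete: the discrete form of \eqref{eq:general} is known to be sharp for $\alpha>2$ \cite{Sei16}, while the range $1<\alpha\le2$ is recorded as open in \cite[Section~3]{BatSei22}.

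The purpose of this paper is to determine the exact answer. We prove that for every cooperative network and $1<\alpha\le2$ condition \eqref{eq:poly} implies
\begin{equation}\label{eq:main}
\|AT(t)\|=O\bigg(\frac{(\log t)^{1/\alpha-1/2}}{t^{1/\alpha}}\bigg),\quad t\to\infty,
\end{equation}
and that this cannot be improved. We also prove that for contraction semigroups on complex $\ell^\infty$ which are not positive nothing better than \eqref{eq:general} is true in this range. Thus positivity is worth exactly a factor of $(\log t)^{1/2}$. The logarithm disappears in the original rendezvous problem because the two exponents cancel when $\alpha=2$. The underlying inequality holds for all positive contraction semigroups with bounded generators on $L^1$ and $C(K)$, and it allows for non-polynomial resolvent growth. Its constant is absolute, so for finite networks it gives estimates which do not depend on the number of robots.

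Our method uses information theory in place of contour integrals. We run the Markov chain associated with $A$ for a random time and study how accurately the elapsed time can be inferred from observations of the chain. The required inequality between entropy and Fisher information is proved in Section~\ref{sec:entropy}, and the main result is deduced in Section~\ref{sec:quant}. Section~\ref{sec:opt} contains the examples showing optimality, with and without positivity, and in Section~\ref{sec:inv} we show that the logarithm in \eqref{eq:main} is already needed for a chain of identical robots. We end in Section~\ref{sec:ext} with versions for discrete time and for unbounded generators.

\section{An entropy estimate}\label{sec:entropy}

We first fix some notation. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of the variables under consideration, and $a\asymp b$ if $a\lesssim b\lesssim a$. The Fourier transform of a measure $q$ on $\RR$ is $\widehat q(\eta)=\int e^{-i\eta u}\,q(\dd u)$, and similarly for functions. Let $G_v$ be the centred Gaussian density of variance $v>0$.

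We call a probability density $p$ \emph{regular} if $p=q*G_v$ for some $v>0$ and some probability measure $q$ of finite variance. For such a density we put $\psi=p'/p$ and
$$H(p)=-\int p\log p,\qquad J(p)=\int p\,\psi^2,\qquad J_2(p)=\int p\,(\psi')^2.$$
The first two quantities are the \emph{entropy} and the \emph{Fisher information} of $p$. The entropy is finite and $H(p)\le\frac12\log(2\pi e\Var p)$, with equality for Gaussians. If $U$ and $U'$ are independent with laws $q$ and $G_v$, then $(p^{(k)}/p)(U+U')$ is the conditional expectation of $(G_v^{(k)}/G_v)(U')$ given $U+U'$. Hence $J(p)\le1/v$, and $\psi$ and its derivatives have moments of all orders with respect to $p$, locally uniformly in $v$. This justifies the following standard computations. Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\int p\,\psi'=-J(p),\qquad J(p)^2\le J_2(p),\qquad \|p'\|_1^2\le J(p).
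\end{equation}
Moreover, we have McKean's identity \cite{McK66}
\begin{equation}\label{eq:mckean}
\frac{\dd}{\dd v}J(q*G_v)=-J_2(q*G_v).
\end{equation}
Indeed, by the heat equation the derivative is $\int p\,((\psi')^2+2\psi\psi''+2\psi^2\psi')$, which equals $-J_2(p)+2\int(p\psi\psi')'$.

It is classical that convolution increases entropy and decreases Fisher information; see \cite{Sta59}. The next lemma gives a lower bound for a combination of the two changes.

\begin{lem}\label{lem:twist}
Let $p$ be a regular density, let $q$ be a probability measure of finite variance, and let $g=p^{1/2}e^{im\psi}$, where $m\in\RR$. Then $H(p*q)\ge H(p)$, $J(p*q)\le J(p)$ and
$$\frac1{2\pi}\int\big(1-|\widehat q|^2\big)|\widehat g|^2\le2\big(H(p*q)-H(p)\big)+2m^2\big(J(p)-J(p*q)\big).$$
\end{lem}

\begin{proof}
Let $\tilde p=p*q$, $\tilde\psi=\tilde p'/\tilde p$ and $\tilde g=\tilde p^{1/2}e^{im\tilde\psi}$. By Plancherel's theorem the left-hand side is $\|g\|_2^2-\|g*q\|_2^2$. This is the integral over $u\in\RR$ of the variance of $z\mapsto g(u-z)$ with respect to $q$, so it is at most $\iint|g(u-z)-\tilde g(u)|^2\,q(\dd z)\,\dd u$. The integrand is bounded by
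$$2\big(p(u-z)^{1/2}-\tilde p(u)^{1/2}\big)^2+2m^2p(u-z)\big(\psi(u-z)-\tilde\psi(u)\big)^2.$$
Any two probability densities satisfy $\int(f_1^{1/2}-f_2^{1/2})^2\le\int f_1\log(f_1/f_2)$, and therefore
$$\iint\big(p(u-z)^{1/2}-\tilde p(u)^{1/2}\big)^2\,q(\dd z)\,\dd u\le H(\tilde p)-H(p).$$
Since $\int p(u-z)\psi(u-z)\,q(\dd z)=\tilde p(u)\tilde\psi(u)$, expanding the square gives
$$\iint p(u-z)\big(\psi(u-z)-\tilde\psi(u)\big)^2\,q(\dd z)\,\dd u=J(p)-J(\tilde p).$$
All three claims follow.
\end{proof}

The following proposition is the key to our main result. Its hypothesis concerns only frequencies of size at least $1$, but its conclusion improves on the trivial bound $vJ(p)\le1/2$ at length scales $v^{1/2}$ as large as a small multiple of $n^{1/2}$.

\begin{prp}\label{prp:fisher}
Let $q_1,\dots,q_n$ be random probability measures on $\RR$ of finite variance, defined on a finite probability space, such that
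\begin{equation}\label{eq:gap}
\EE\big[\,|\widehat{q_j}(\eta)|\ \big|\ q_1,\dots,q_{j-1}\big]\le\frac12,\quad|\eta|\ge1,\ 1\le j\le n.
\end{equation}
Let $v\ge1$ and $\Sigma=\EE\Var(q_1*\dots*q_n)$. Then $p=q_1*\dots*q_n*G_{2v}$ satisfies
$$v\,\EE J(p)\le\frac{20}n\log\Big(2+\frac\Sigma v\Big)+13\Big(\frac vn\Big)^{1/2}.$$
\end{prp}

\begin{proof}
For a random regular density $f$ let $W(f)=1/\EE J(f)$. Both $W$ and $\EE H$ increase under convolution. Let $\delta=v/n$ and $p_j=q_1*\dots*q_j*G_{v+j\delta}$, so that $p_0=G_v$ and $p_n=p$, and put
$$a_j=W(p_j)-W(p_{j-1}),\qquad b_j=\EE H(p_j)-\EE H(p_{j-1}).$$
We claim that
\begin{equation}\label{eq:step}
a_j(b_j+4a_j)\ge\frac\delta{20},\quad1\le j\le n.
\end{equation}

By \eqref{eq:mckean}, the derivative of $W(p_{j-1}*G_u)$ with respect to $u$ is the value of $W^2\,\EE J_2$ at $p_{j-1}*G_u$. The integral of this derivative over $(0,\delta)$ is at most $a_j$. Hence there is a non-random $u\in(0,\delta)$ such that $f=p_{j-1}*G_u$ and $\kappa=W(f)^2\,\EE J_2(f)$ satisfy $\delta\kappa\le a_j$. Note that $\kappa\ge1$ by \eqref{eq:basic}.

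Let $m=2W(f)$, $\psi=f'/f$ and $g=f^{1/2}e^{im\psi}$, and consider the probability measure $\rho(\dd\eta)=(2\pi)^{-1}\EE|\widehat g(\eta)|^2\,\dd\eta$. Since $g'=(\psi/2+im\psi')g$ and $J(f)\le1$, Plancherel's theorem and \eqref{eq:basic} give
$$\int\eta\,\rho(\dd\eta)=-m\,\EE J(f)=-2,\qquad\int\eta^2\,\rho(\dd\eta)=\frac{\EE J(f)}4+4\kappa\le5\kappa.$$
If $\rho_1$ is the mass of $\{|\eta|\ge1\}$, it follows that $2\le1+(5\kappa\rho_1)^{1/2}$, and so $\rho_1\ge\delta/(5a_j)$. The function $g$ is determined by $q_1,\dots,q_{j-1}$. Applying Lemma~\ref{lem:twist} to $f$ and $q_j$, taking expectations and using \eqref{eq:gap}, we obtain
$$\frac{\rho_1}2\le2\big(\EE H(f*q_j)-\EE H(f)\big)+8W(f)^2\bigg(\frac1{W(f)}-\frac1{W(f*q_j)}\bigg).$$
The last term is at most $8(W(f*q_j)-W(f))$. Each of $p_{j-1}$, $f$, $f*q_j$, $p_j$ is obtained from the preceding one by a convolution, so the right-hand side is at most $2b_j+8a_j$. This proves \eqref{eq:step}.

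Now $\sum_ja_j\le W(p)$, and $b=\sum_jb_j$ satisfies $b\le\frac12\log(2+\Sigma/v)$ by the Gaussian bound for the entropy and Jensen's inequality. Taking square roots in \eqref{eq:step}, summing and using the Cauchy--Schwarz inequality, we find that $W(p)(b+4W(p))\ge nv/20$. Hence $bW(p)\ge nv/40$ or $W(p)^2\ge nv/160$, and either inequality gives the result.
\end{proof}

The use of entropy increments to obtain approximate invariance is familiar from random walks on groups; see for instance \cite{KaiVer83}. The additional ingredient here is the phase $e^{im\psi}$, which turns slow variation of a density into oscillation fast enough to be seen by \eqref{eq:gap}. It is motivated by the step in Perron--Frobenius theory in which a unimodular eigenfunction is raised to a power.

\section{A sharp quantified result}\label{sec:quant}

By a \emph{growth function} we mean a continuous non-increasing function $\omega\colon(0,\infty)\to[1,\infty)$. Given $t>0$, there is a unique number $s=s_\omega(t)>0$ such that $\omega(s)\log(e\omega(s))=st$, and we define
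$$r_\omega(t)=\frac{s}{\sqrt{\log(e\omega(s))}},\qquad s=s_\omega(t).$$
The functions $s_\omega$ and $r_\omega$ are decreasing, while $ts_\omega(t)$ and $tr_\omega(t)$ are non-decreasing and bounded below by $1$. It follows that multiplying either $t$ or $\omega$ by a constant changes $s_\omega$ and $r_\omega$ by at most a constant factor. If $\omega(s)\asymp s^{1-\alpha}$ as $s\to0$ for some $\alpha>1$, then
\begin{equation}\label{eq:rates}
s_\omega(t)\asymp\frac{(\log t)^{1/\alpha}}{t^{1/\alpha}},\qquad r_\omega(t)\asymp\frac{(\log t)^{1/\alpha-1/2}}{t^{1/\alpha}},\qquad t\to\infty.
\end{equation}

In what follows $X$ is either a complex space $L^1(\mu)$ or the space $C(K)$ of continuous complex functions on a compact Hausdorff space. The second case includes $\ell^\infty(V)$.

\begin{thm}\label{thm:main}
Let $A$ be a bounded operator on $X$ which generates a semigroup $T$ of positive contractions. Suppose that $\sigma(A)\cap i\RR\subseteq\{0\}$ and that
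\begin{equation}\label{eq:res}
\|R(is,A)\|\le\frac{\omega(|s|)}{|s|},\quad s\in\RR\setminus\{0\},
\end{equation}
for some growth function $\omega$. Then
$$\|AT(t)\|\le Cr_\omega(t),\quad t>0,$$
where $C$ is an absolute constant. In particular, if \eqref{eq:poly} holds for some $\alpha\in(1,2]$, then so does \eqref{eq:main}.
\end{thm}

\begin{proof}
The last claim follows from the first and \eqref{eq:rates}, since under \eqref{eq:poly} we may take $\omega$ to be a multiple of $\max\{1,s^{1-\alpha}\}$. The dual of $C(K)$ is an $L^1$-space, so by passing to adjoints we may assume that $X=L^1(\mu)$.

Let $b(t)=\|AT(t)\|$. We shall find an absolute constant $C_0\ge1$ such that $\beta(t)=b(C_0t)/r_\omega(t)$ satisfies
\begin{equation}\label{eq:boot}
\frac{b(4C_0t)}{r_\omega(t)}\le\frac{1+\beta(t)}{400}+3\beta(t)^2,\quad t>0.
\end{equation}
This is enough. Since $r_\omega(t)\le4r_\omega(4t)$, it shows that $\beta(t)\le1/24$ implies $\beta(4t)\le1/24$. We also have $\beta(t)\le t\|A\|$, so $\beta(t)\le1/24$ for all small $t$ and hence for all $t>0$. Thus $b(t)\le r_\omega(t/C_0)\le C_0r_\omega(t)$.

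Fix $t>0$ and let $s=s_\omega(t)$. Replacing $A$, $\omega$ and $t$ by $A/s$, $\omega(s\,\cdot)$ and $st$ leaves \eqref{eq:res} and \eqref{eq:boot} unchanged, so we may assume that $s=1$. Writing $M=\omega(1)$ and $L=\log(eM)$, we then have $t=ML$ and $r_\omega(t)=L^{-1/2}$. Let $\Lambda\ge2$ be an absolute constant, to be chosen at the end, and put
$$\lambda=\frac1{7M},\qquad n=\lceil\Lambda L\rceil,\qquad C_0=14\Lambda,\qquad t_0=C_0t.$$
Then $n\le2\Lambda L$ and $t_0\ge n/\lambda$. Since $\|R(i\eta,A)\|\le M$ for $|\eta|\ge1$, a Neumann series gives
\begin{equation}\label{eq:sixth}
\|\lambda R(\lambda+i\eta,A)\|\le\frac16,\quad|\eta|\ge1.
\end{equation}
Let $Z_1,\dots,Z_n$ be independent exponential random variables of mean $1/\lambda$, and let $h$ be the density of their sum $Z$. For $f\in X$ let $F_f(u)=h(u)T(u)f$, extended by zero to $u<0$. We write $G=G_{2L}$, and $\|\cdot\|_1$ denotes the norm of $L^1(\RR)$ or $L^1(\RR;X)$. We claim that
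\begin{equation}\label{eq:smooth}
\|F_f*G'\|_1\le\frac{\varepsilon\|f\|}{L^{1/2}},\quad\text{where}\quad\varepsilon^2=\frac{20\log(100\Lambda)}\Lambda+\frac{13}{\Lambda^{1/2}}.
\end{equation}

To prove this we first reduce to finitely many states. Observe that
\begin{equation}\label{eq:prod}
(F_f*G')(u)=\EE\big[G'(u-Z)\,T(Z_n)\cdots T(Z_1)f\big].
\end{equation}
Given a finite family $\pi$ of disjoint sets of finite positive measure, let $f_x=1_x/\mu(x)$ for $x\in\pi$, and let $E_\pi g=\sum_{x\in\pi}(\int_xg\,\dd\mu)f_x$. The operators $E_\pi$ are contractions. By approximation with simple functions, some sequence of them converges to the identity at every point of the separable set $\{T(u)f:u\ge0\}$. By dominated convergence it therefore suffices to prove the bound in \eqref{eq:smooth} for the right-hand side of \eqref{eq:prod} with each $T(Z_j)$ replaced by $E_\pi T(Z_j)E_\pi$. By linearity we may also assume that $f=f_{y_0}$ for some $y_0\in\pi$. The expression to be estimated then becomes
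\begin{equation}\label{eq:paths}
\sum_{y_1,\dots,y_n\in\pi}\big(k_{y_0y_1}*\dots*k_{y_{n-1}y_n}*G'\big)(u)\,f_{y_n},
\end{equation}
where $k_{xy}(u)=\lambda e^{-\lambda u}\int_yT(u)f_x\,\dd\mu$ for $u\ge0$ and $k_{xy}(u)=0$ for $u<0$.

Adjoin a further state $\partial$, let $k_{\partial y}=0$ for $y\in\pi$, and define $k_{x\partial}$ for $x\in\pi\cup\{\partial\}$ by requiring that $\sum_yk_{xy}(u)=\lambda e^{-\lambda u}$ for $u\ge0$. Since $T$ consists of positive contractions, all the functions $k_{xy}$ are non-negative. For $|\eta|\ge1$ it follows from \eqref{eq:sixth} that $\sum_{y\in\pi}|\widehat{k_{xy}}(\eta)|\le1/6$ and $|\widehat{k_{x\partial}}(\eta)|\le1/6+\lambda$, so
$$\sum_{y\in\pi\cup\{\partial\}}|\widehat{k_{xy}}(\eta)|\le\frac12,\quad|\eta|\ge1,\ x\in\pi\cup\{\partial\}.$$
Let $Y_0=y_0,Y_1,\dots,Y_n$ be the Markov chain with transition probabilities $\|k_{xy}\|_1$, and let $q_j$ be the probability measure with density proportional to $k_{Y_{j-1}Y_j}$. The last estimate gives \eqref{eq:gap}. The average of the random measure $q_1*\dots*q_n$ has density $h$, so its expected variance is at most $\Var Z=49nM^2\le98\Lambda M^2L$. We apply Proposition~\ref{prp:fisher} with $v=L$. Since $\log(2+98\Lambda M^2)\le L\log(100\Lambda)$, it shows that $p=q_1*\dots*q_n*G$ satisfies $\EE J(p)\le\varepsilon^2/L$. The norm of \eqref{eq:paths} in $L^1(\RR;X)$ is at most $\EE\|p'\|_1\le(\EE J(p))^{1/2}$, and \eqref{eq:smooth} follows.

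It remains to remove the Gaussian. Let $\|f\|\le1$ and $g=T(2t_0)f$, and let $\Theta(u)=h(u)AT(u)g$. The density $h$ is absolutely continuous on $\RR$ and unimodal, so by Stirling's inequality
$$\|h'\|_1=2\max h\le\frac{2\lambda}{\sqrt{2\pi(n-1)}}\le(\Lambda L)^{-1/2}.$$
Since $\Theta=F_g'-h'T(\cdot)g$, estimate \eqref{eq:smooth} gives $\|\Theta*G\|_1\le(\varepsilon+\Lambda^{-1/2})L^{-1/2}$. Furthermore $\|Ag\|\le b(t_0)$ and $\|A^2g\|\le b(t_0)^2$, and hence
$$\|\Theta-\Theta*G\|_1\le(2L)^{1/2}\|\Theta'\|_1\le(2L)^{1/2}\big((\Lambda L)^{-1/2}b(t_0)+b(t_0)^2\big).$$
On the other hand, $\|AT(u)g\|$ is non-increasing in $u$, and $Z\le2t_0$ with probability at least $1/2$ by Markov's inequality. Thus $\|AT(4t_0)f\|\le2\|\Theta\|_1$. Since $\beta(t)=L^{1/2}b(t_0)$, these three estimates combine to give
$$L^{1/2}b(4t_0)\le\big(2\varepsilon+3\Lambda^{-1/2}\big)\big(1+\beta(t)\big)+3\beta(t)^2.$$
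Choosing $\Lambda$ so large that $2\varepsilon+3\Lambda^{-1/2}\le1/400$, we obtain \eqref{eq:boot}.
\end{proof}

We now return to the robots. The passage from $\|AT(t)\|$ to individual solutions is the same as in \cite{PauSei17a} and rests on an argument from \cite{LinSine83}. We assume that time has been scaled so that $P=I+A$ is stochastic.

\begin{cor}\label{cor:robots}
Suppose that a cooperative network satisfies \eqref{eq:res}, and let $x_0\in\ell^\infty(V)$. Then the solution of \eqref{eq:sys} satisfies $\|\dot x(t)\|\le Cr_\omega(t)\|x_0\|$ for $t>0$. If in addition
\begin{equation}\label{eq:cesaro}
\bigg\|\frac1n\sum_{j=1}^nP^jx_0-z\bigg\|=O\big(n^{-1}\big),\quad n\to\infty,
\end{equation}
for some $z\in\ell^\infty(V)$, then $Az=0$ and
$$\sup_{k\in V}|x_k(t)-z_k|=O\big(r_\omega(t)\big),\quad t\to\infty.$$
\end{cor}

\begin{proof}
The first claim is immediate from Theorem~\ref{thm:main}. As a limit of Ces\`aro means, $z$ is fixed by $P$. Let $y=x_0-z$ and $y_n=\sum_{j=0}^{n-1}P^jy$. By \eqref{eq:cesaro} the sequence $(y_n)$ is bounded and the Ces\`aro means of $-Ay_n=y-P^ny$ converge to $y$. Hence $\|x(t)-z\|=\|T(t)y\|\le\|AT(t)\|\sup_n\|y_n\|$.
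\end{proof}

If the only bounded equilibria are the constant ones, then $z$ represents a rendezvous point. Every element of the range of $A$ satisfies \eqref{eq:cesaro} with $z=0$. By the uniform boundedness principle, $\|AT(t)\|$ is therefore the best rate valid for all constellations satisfying \eqref{eq:cesaro}.

For $\omega(s)\asymp s^{-1}$ as $s\to0$ we have $r_\omega(t)\asymp t^{-1/2}$, and for constant $\omega$ we have $r_\omega(t)\asymp t^{-1}$, so both rates in \cite{PauSei17a} are instances of one formula. Even for constant $\omega$ the theorem carries quantitative information, namely that
$$\sup_{t>0}t\|AT(t)\|\le CM\sqrt{\log(eM)}$$
whenever $M\ge1$ and $\|sR(is,A)\|\le M$ for all real $s\ne0$.

\section{Optimality and the role of positivity}\label{sec:opt}

We now show that Theorem~\ref{thm:main} is sharp for every growth function $\omega$ such that $s\omega(s)$ is non-decreasing. This condition says that the resolvent bound grows no faster than $s^{-2}$ between any two scales. The examples are one-sided chains in which each robot also pays a little attention to a few distant predecessors. The distances are chosen at random, as in the construction of expanders by Alon and Roichman \cite{AloRoi94}.

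\begin{lem}\label{lem:random}
Let $0<\theta\le1/4$. There exists $c\in(0,1)$ with the following property. For every sufficiently large real number $N$ there are integers $d_1,\dots,d_m\in[1,N^{1+2\theta}]$ and signs $\epsilon_1,\dots,\epsilon_m$ such that, with
$$\phi_N(z)=\frac1m\sum_{j=1}^mz^{d_j},\qquad\tilde\phi_N(z)=\frac1m\sum_{j=1}^m\epsilon_jz^{d_j},$$
the following statements hold.
\begin{enumerate}[(i)]
\item $|\phi_N(e^{i\eta})|\le1/2$ for $N^{-1-\theta}\le|\eta|\le\pi$, and $|\tilde\phi_N(e^{i\eta})|\le1/2$ for all $\eta\in\RR$.
\item $|\nu\cdot d-\nu'\cdot d|>N^{1+\theta}$ for any distinct $\nu,\nu'\in\ZZ_+^m$ with $|\nu|,|\nu'|\le c\log N$.
\end{enumerate}
Here $\nu\cdot d=\sum_j\nu_jd_j$ and $|\nu|=\sum_j\nu_j$.
\end{lem}

\begin{proof}
Let $D=\lfloor N^{1+2\theta}\rfloor$ and $m=\lceil128\log N\rceil$, and choose the $d_j\in\{1,\dots,D\}$ and the signs independently and uniformly. The mean of $\tilde\phi_N(e^{i\eta})$ is zero. For $\eta$ in the stated range and large $N$, the mean of $\phi_N(e^{i\eta})$ has modulus at most $\pi/(D|\eta|)\le1/8$. By Hoeffding's inequality, applied to real and imaginary parts, each of the two values differs from its mean by more than $1/4$ with probability at most $4e^{-m/64}\le4N^{-2}$. Both functions are $D$-Lipschitz in $\eta$, and the two ranges have $1/(8D)$-nets with $O(N^{3/2})$ points. Hence (i) holds with probability tending to $1$.

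For any $x\in(0,1)$ the number of $\nu\in\ZZ_+^m$ with $|\nu|\le c\log N$ is at most $x^{-c\log N}(1-x)^{-m}$. Choosing first $x$ and then $c$ small enough, we can make this at most $N^{\theta/3}$. If $\nu_j\ne\nu_j'$, then conditioning on all distances other than $d_j$ shows that the pair $\nu,\nu'$ violates (ii) with probability at most $(2N^{1+\theta}+1)/D=O(N^{-\theta})$. So (ii) also holds with probability tending to $1$.
\end{proof}

Let $S$ be the right shift on $\ell^\infty(\ZZ)$, and recall that $\|\sum_kc_kS^k\|=\sum_k|c_k|$. Property (i) will keep the resolvent small. Property (ii) ensures that for a logarithmically long time the kernel of the semigroup consists of separate narrow bumps, and this is the content of the next lemma.

\begin{lem}\label{lem:bumps}
Fix $\theta$ and $c$ as in Lemma~\ref{lem:random}, as well as $\alpha\in(1,2]$ and $\Lambda\ge1$. Let $\phi$ be either $\phi_N$ or $\tilde\phi_N$, and let
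$$B=\sum_{k\ge1}\mu_k(S^k-I)+N^{-\alpha}\big(\phi(S)-I\big)+B_1.$$
Suppose that $\mu_k\ge0$, $\mu_1\ge1$ and $\sum_kk^2\mu_k\le\Lambda N^{2-\alpha}$, and that $B_1$ commutes with $S$, generates a contraction semigroup and satisfies $\|B_1\|\le\Lambda N^{-\alpha-\theta}$. Let $t_N=\frac c4N^\alpha\log N$. Then for all sufficiently large $N$,
$$\|e^{t_NB}\|\ge\frac12,\qquad\|Be^{t_NB}\|\ge\frac1{12N\sqrt{\Lambda\log N}}.$$
\end{lem}

\begin{proof}
Let $0\le t\le2t_N$ and $\bar\mu=\sum_kk\mu_k\ge1$. Expanding the exponentials gives
$$e^{t(B-B_1)}=\EE\big[\pm S^{U+\nu\cdot d}\big].$$
Here $U$ is a compound Poisson variable of mean $\bar\mu t$ and variance $t\sum_kk^2\mu_k\le\Lambda N^2\log N$, the entries of $\nu$ are independent Poisson variables of total mean $tN^{-\alpha}\le\frac c2\log N$, and the sign depends only on $\nu$. Let $w=4N\sqrt{\Lambda\log N}$. By Chebyshev's inequality the event
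$$|U-\bar\mu t|\le w,\qquad|\nu|\le c\log N$$
has probability at least $15/16-o(1)$ as $N\to\infty$. Let $E_t$ be its contribution to the expectation. Since $\|e^{tB_1}-I\|\le t\|B_1\|=o(1)$, we have $\|e^{tB}-E_t\|\le1/10$ for large $N$.

For large $N$ we also have $5w<N^{1+\theta}$. By (ii), on the above event the exponent $U+\nu\cdot d$ determines $\nu$ and hence the sign. There is therefore no cancellation and $\|E_t\|\ge9/10$, which proves the first estimate. Next let $\tau=3w/\bar\mu$, which is at most $t_N$ for large $N$. If the same power of $S$ occurred in both $E_{t_N}$ and $E_{t_N+\tau}$, there would be $\nu,\nu'$ as above with $w\le|\nu\cdot d-\nu'\cdot d|\le5w$, contradicting (ii). Since $B$ generates a contraction semigroup, it follows that
$$\tau\|Be^{t_NB}\|\ge\|e^{(t_N+\tau)B}-e^{t_NB}\|\ge\frac{18}{10}-\frac2{10}\ge1.$$
As $\tau\le3w$, this proves the second estimate.
\end{proof}

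\begin{thm}\label{thm:opt}
Let $\omega$ be a growth function such that $s\omega(s)$ is non-decreasing.
\begin{enumerate}[(a)]
\item There is a cooperative network such that
\begin{equation}\label{eq:two}
\|R(is,A)\|\asymp\frac{\omega(|s|)}{|s|},\quad0<|s|\le1,
\end{equation}
and $\|AT(t)\|\asymp r_\omega(t)$ as $t\to\infty$.
\item There is a bounded operator $A$ on $\ell^\infty(\ZZ_+\times\ZZ)$ which generates a contraction semigroup $T$ and satisfies $\sigma(A)\cap i\RR=\{0\}$ and \eqref{eq:two}, but for which $\|AT(t)\|\gtrsim s_\omega(t)$ as $t\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
We take $\theta=1/4$ and first study, for large $N$, the operator
$$B=S-I+N^{-2}\big(\phi(S)-I\big)-N^{-9/4}I,$$
where $\phi$ is $\phi_N$ or $\tilde\phi_N$. Write $i\eta-B=z-S-N^{-2}\phi(S)$, where $z=1+N^{-2}+N^{-9/4}+i\eta$. A Neumann series gives $\|R(i\eta,B)\|\le(|z|-1-N^{-2})^{-1}$, and hence
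\begin{equation}\label{eq:crude}
\|R(i\eta,B)\|\le\min\big\{N^{9/4},\ 4\eta^{-2}+|\eta|^{-1}\big\},\quad\eta\in\RR.
\end{equation}
Suppose now that $|\eta|\le2/N$, so that $|z-e^{i\eta}|\le4N^{-2}$. The degree of $\phi$ is at most $D=N^{3/2}$, and $|z|^D\le2$ for large $N$. Dividing $z^{d}-S^{d}$ by $z-S$ shows that $\|(\phi(z)-\phi(S))(z-S)^{-1}\|\le2D$, and similarly $|\phi(z)-\phi(e^{i\eta})|\le8DN^{-2}$. Since $\|(z-S)^{-1}\|\le N^2$, we obtain
$$\|N^{-2}\phi(S)(z-S)^{-1}\|\le|\phi(e^{i\eta})|+10N^{-1/2}.$$
Another Neumann series now shows that for large $N$
\begin{equation}\label{eq:fine}
\|R(i\eta,B)\|\le3N^2\quad\text{if }|\eta|\le2/N\text{ and }|\phi(e^{i\eta})|\le1/2.
\end{equation}
In the other direction, $i\eta-B$ maps the unit vector $(e^{-ik\eta})_{k\in\ZZ}$ to a vector of norm at most $5N^{-2}$ whenever $|\eta|\le2/N$.

Let $B_N$ be the operator $B$ with $\phi=\phi_N$, and let $\tilde B_N$ be the operator $B+iN^{-1}I$ with $\phi=\tilde\phi_N$. Combining \eqref{eq:crude}, \eqref{eq:fine} and Lemma~\ref{lem:random}(i), we see that the resolvent $R(i\eta)$ of either operator satisfies
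\begin{equation}\label{eq:block}
\begin{aligned}
|\eta|\,\|R(i\eta)\|&\lesssim\min\{N,\,1+|\eta|^{-1}\},&&\eta\ne0,\\
\|R(i\eta)\|&\gtrsim N^2,&&|\eta|\le1/N.
\end{aligned}
\end{equation}
Lemma~\ref{lem:bumps}, with $\alpha=2$, $\Lambda=1$ and $B_1=-N^{-9/4}I$, gives
\begin{equation}\label{eq:lower}
\|B_Ne^{t_NB_N}\|\gtrsim\frac1{N\sqrt{\log N}},\qquad\|\tilde B_Ne^{t_N\tilde B_N}\|\ge\frac1{2N}.
\end{equation}
For the second estimate we have used that $B$ has real coefficients, so that the imaginary part of $(B+iN^{-1}I)e^{t_NB}$ is $N^{-1}e^{t_NB}$.

Fix $N_*\ge e$ such that all of this holds for $N\ge N_*$. For $j\ge0$ let $N_j=N_*\omega(2^{-j})$, and let $A_j=2^{-j}N_jB_{N_j}$ in case (a) and $A_j=2^{-j}N_j\tilde B_{N_j}$ in case (b). Since $2^{-j}N_j\le N_*\omega(1)$, the direct sum $A'$ of the operators $A_j$ is bounded on $\ell^\infty(\ZZ_+\times\ZZ)$, and it generates a contraction semigroup. By \eqref{eq:block} and the two monotonicity properties of $\omega$,
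$$|s|\,\|R(is,A_j)\|\lesssim\min\bigg\{\omega(2^{-j}),\ 1+\frac{2^{-j}\omega(2^{-j})}{|s|}\bigg\}\lesssim\omega(|s|)$$
for all $j\ge0$ and $s\ne0$. For $2^{-j-1}\le|s|\le2^{-j}$ the second part of \eqref{eq:block} gives the reverse inequality. Thus $A'$ satisfies $\sigma(A')\cap i\RR=\{0\}$ and \eqref{eq:two}.

Let $\tau_j=2^j\omega(2^{-j})\log(e\omega(2^{-j}))$, so that $s_\omega(\tau_j)=2^{-j}$ and $2\tau_j\le\tau_{j+1}\le8\tau_j$. The times $u_j=2^jt_{N_j}/N_j$ satisfy $u_j\asymp\tau_j$. By \eqref{eq:lower}, $\|A'e^{u_jA'}\|$ is bounded below by a multiple of $r_\omega(\tau_j)$ in case (a) and of $s_\omega(\tau_j)$ in case (b). For every large $t$ there is a $j$ with $t\le u_j\lesssim t$. Since $\|A'e^{tA'}\|$ is non-increasing, the required lower bounds follow for $A'$. This proves (b), with $A=A'$.

In case (a) we add one stationary robot, and attract each robot in the $j$-th chain to it with gain $2^{-j}N_j^{-5/4}$. The result is a cooperative network. Its state space is the direct sum of the constants and the sequences vanishing at the new robot, and in this decomposition $A=0\oplus A'$. Hence $A$ inherits \eqref{eq:two} and the lower bound, and the upper bound follows from Theorem~\ref{thm:main}.
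\end{proof}

Taking $\omega(s)=\max\{1,s^{1-\alpha}\}$, we see from \eqref{eq:rates} that for $1<\alpha\le2$ the rate in \eqref{eq:main} is attained by a cooperative network, and the rate in \eqref{eq:general} by a contraction semigroup. In both cases this happens for all large $t$ and not merely along a sequence.

\section{The spatially invariant case}\label{sec:inv}

The network in Theorem~\ref{thm:opt} is highly inhomogeneous. It is natural to ask whether the logarithm is still needed when all robots obey the same rule and look only at their predecessors, so that
\begin{equation}\label{eq:chain}
\dot x_k(t)=\sum_{j\ge1}\mu_j\big(x_{k-j}(t)-x_k(t)\big),\quad k\in\ZZ,\ t\ge0.
\end{equation}
The next result shows that it is.

\begin{thm}\label{thm:inv}
Let $1<\alpha<2$. There exist gains $\mu_j\ge0$ with $\sum_jj\mu_j<\infty$ such that the system \eqref{eq:chain} satisfies \eqref{eq:poly} on $\ell^\infty(\ZZ)$ and
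$$\limsup_{t\to\infty}\frac{t^{1/\alpha}}{(\log t)^{1/\alpha-1/2}}\,\|AT(t)\|>0.$$
\end{thm}

\begin{proof}
Let $\theta=(\alpha-1)/4$. Choose $N_1$ large, and then choose $N_{j+1}\ge N_j^2$ such that $N_{j+1}^{2-\alpha}\ge N_1^3+\dots+N_j^3$. Let $\Gamma$ be the set of positive integers lying in none of the intervals $(N_j,N_j^{1+\theta}]$, and define the gains by
$$a(z)=\sum_{k\ge1}\mu_k(1-z^k)=\sum_{k\in\Gamma}\frac{1-z^k}{k^{1+\alpha}}+\sum_{j\ge1}\frac{1-\phi_{N_j}(z)}{N_j^\alpha}.$$
Then $A=-a(S)$. The $j$-th term of the last sum contributes at most $N_j^{-2\theta}$ to $\bar\mu=\sum_kk\mu_k$, so $\bar\mu<\infty$.

For $N=N_j$ we apply Lemma~\ref{lem:bumps} to $B=A$. The terms with $k\le N$ and those involving $N_1,\dots,N_{j-1}$ have total second moment $O(N^{2-\alpha})$. The terms with $k>N^{1+\theta}$ and those involving $N_{j+1},N_{j+2},\dots$ make up an operator $B_1$ of norm $O(N^{-\alpha(1+\theta)})$. Hence $\|AT(t_N)\|\gtrsim N^{-1}(\log N)^{-1/2}$ for large $j$. Since $t_N\asymp N^\alpha\log N$, this is the required lower bound.

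We turn to the resolvent, and first observe that
\begin{equation}\label{eq:symbol}
\operatorname{Re}a(e^{i\xi})\gtrsim|\xi|^\alpha,\quad\xi\to0.
\end{equation}
If all integers in $[1/|\xi|,2/|\xi|]$ belong to $\Gamma$, the corresponding terms give this bound. Otherwise $N_j^{-1-\theta}\le|\xi|\le2/N_j$ for some $j$, and $\operatorname{Re}a(e^{i\xi})\ge N_j^{-\alpha}/2$ by Lemma~\ref{lem:random}(i).

The norm of $R(is,A)$ is the norm of $(is+a)^{-1}$ in the Wiener algebra of the unit circle $\TT$, which is invariant under rotations. All norms in the rest of the proof are taken in this algebra. Since $\operatorname{Im}a(e^{i\xi})\sim-\bar\mu\xi$, for small $s\ne0$ there is $\xi_s\sim s/\bar\mu$ such that $\rho=is+a(e^{i\xi_s})$ is real. By \eqref{eq:symbol} we have $\rho\gtrsim|s|^\alpha$, and $\rho\to0$ as $s\to0$. Setting $\xi_0=0$, we may write
$$is+a(e^{i\xi_s}z)=\rho+(1-z)g_s(z),\qquad g_s(z)=\sum_{k\ge1}\mu_ke^{ik\xi_s}\big(1+z+\dots+z^{k-1}\big).$$
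Here $\|g_s-g_0\|\to0$ as $s\to0$. The function $g_0$ has no zeros on $\TT$, because $g_0(1)=\bar\mu$ and $\operatorname{Re}a>0$ on $\TT\setminus\{1\}$. By Wiener's lemma $h_s=1/g_s$ belongs to the algebra for small $s$, and $\|h_s-h_0\|\to0$.

Let $\gamma=1/\bar\mu=h_0(1)$ and $u_\rho(z)=(1-z+\gamma\rho)^{-1}$. Then $\|u_\rho\|=1/(\gamma\rho)$, $\|(1-z)u_\rho\|\le2$ and
$$\rho+(1-z)g_s=g_s\,u_\rho^{-1}\big(1+\rho u_\rho(h_s-\gamma)\big).$$
The function $h_0-\gamma$ vanishes at $1$, so it is a limit of trigonometric polynomials divisible by $1-z$. It follows that $\|\rho u_\rho(h_s-\gamma)\|\to0$ as $s\to0$. Therefore $\|R(is,A)\|\lesssim\rho^{-1}\lesssim|s|^{-\alpha}$.
\end{proof}

The proof shows that $A=(S-I)g_0(S)$ with $g_0(S)$ invertible, so $A$ has the same kernel and the same range as $S-I$. The equilibria are thus rendezvous points, and the rate in question concerns exactly the initial constellations considered in \cite[Section~3]{PauSei17a}. The interactions in this example have unbounded range, so it does not bear on the conjecture in \cite{PauSei17b} for nearest-neighbour systems. It does show that positivity and spatial invariance together are not enough to remove the logarithm.

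\section{Further extensions}\label{sec:ext}

We finish with two consequences which do not involve robots. The first concerns discrete time. Let $Q$ be a power-bounded operator on a Banach space such that
\begin{equation}\label{eq:disc}
\sigma(Q)\cap\TT=\{1\},\qquad\|R(e^{is},Q)\|=O\big(|s|^{-\alpha}\big),\quad s\to0.
\end{equation}
By Seifert's quantified Katznelson--Tzafriri theorem \cite[Corollary~3.1]{Sei16},
\begin{equation}\label{eq:KT}
\|Q^n(I-Q)\|=O\big(n^{-1/\alpha}(\log n)^{1/\alpha}\big),\quad n\to\infty.
\end{equation}
Part (a) of the next result gives the sharp form of this theorem for Markov operators, and part (b) answers the question in \cite[Section~3]{BatSei22}. Recall that $X$ denotes $L^1(\mu)$ or $C(K)$.

\begin{thm}\label{thm:disc}
\leavevmode
\begin{enumerate}[(a)]
\item Let $1<\alpha<2$. If $Q$ is a positive contraction on $X$ satisfying \eqref{eq:disc}, then
$$\|Q^n(I-Q)\|=O\big(n^{-1/\alpha}(\log n)^{1/\alpha-1/2}\big),\quad n\to\infty.$$
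This rate is attained by a stochastic matrix acting on $\ell^\infty$.
\item Let $1<\alpha\le2$. There is a contraction $Q$ on complex $\ell^\infty$ which satisfies \eqref{eq:disc} and attains the rate in \eqref{eq:KT}.
\end{enumerate}
\end{thm}

\begin{proof}
For the estimate in (a), let $B=Q-I$. Since $|1+is-e^{is}|\le s^2/2$ and $\alpha<2$, a Neumann series shows that $B$ satisfies \eqref{eq:poly}, so Theorem~\ref{thm:main} applies to $B$. We have $e^{nB}=\EE Q^\nu$, where $\nu$ is a Poisson variable of mean $n$. Hence
$$\|BQ^{3n}\|\le\|Be^{nB}\|+\EE\|BQ^{2n}(Q^n-Q^\nu)\|\le\|Be^{nB}\|+n^{1/2}\|BQ^n\|^2.$$
By \eqref{eq:KT} the last term is $o(n^{-1/\alpha})$, again because $\alpha<2$. The estimate follows since $\|BQ^n\|$ is non-increasing.

For the examples take $A$ from Theorem~\ref{thm:opt} with $\omega(s)=\max\{1,s^{1-\alpha}\}$, rescale it so that $\|A\|\le1$, and let $Q=e^A$. With $\chi(z)=(e^z-1)/z$ we have
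$$e^{is}-Q=e^{is}(is-A)\,\chi(A-is),\quad|s|\le\pi.$$
Both $\chi$ and $1/\chi$ are holomorphic for $|z|<2\pi$, and $\|A-is\|\le1+\pi$. The operators $\chi(A-is)$ and their inverses are therefore uniformly bounded. Thus \eqref{eq:disc} holds and $\|Q^n(I-Q)\|\asymp\|AT(n)\|$.
\end{proof}

A similar argument covers unbounded generators, at the price of some smoothness of the initial data. For a bounded $C_0$-semigroup on a Banach space, the spectral assumptions of the next result imply that
\begin{equation}\label{eq:mart}
\|T(t)AR(1,A)^2\|=O\big(t^{-1/\alpha}(\log t)^{1/\alpha}\big),\quad t\to\infty;
\end{equation}
see \cite{ChiSei16,Mar11}.

\begin{thm}\label{thm:unb}
Let $A$ generate a $C_0$-semigroup $T$ of positive contractions on $X$. Suppose that $\sigma(A)\cap i\RR=\{0\}$, that $\|R(is,A)\|$ is bounded for $|s|\ge1$, and that \eqref{eq:poly} holds for some $\alpha\in(1,2)$. Then
$$\|T(t)AR(1,A)^4\|=O\big(t^{-1/\alpha}(\log t)^{1/\alpha-1/2}\big),\quad t\to\infty.$$
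\end{thm}

\begin{proof}
The operator $R=R(1,A)$ is a positive contraction. Let $B=R-I=AR$. With $\lambda=is/(1+is)=is+O(s^2)$ we have
$$R(is,B)=(1+is)^{-1}\big(I+(1-\lambda)R(\lambda,A)\big),$$
so $B$ satisfies \eqref{eq:poly} and Theorem~\ref{thm:main} applies to it. Moreover $e^{tB}=\EE T(Z)$ in the strong sense, where $Z$ is a compound Poisson variable of mean $t$ and variance $2t$. Hence
$$\|T(3t)AR^4\|\le\|Be^{tB}\|+\EE|Z-t|\,\|T(2t)A^2R^4\|\le\|Be^{tB}\|+(2t)^{1/2}\|T(t)AR^2\|^2.$$
By \eqref{eq:mart} the last term is $o(t^{-1/\alpha})$.
\end{proof}

\end{document}
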